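# FINITE TERMINATION AND SHARP ITERATION BOUNDS FOR AN ALTERNATED INERTIAL METHOD ON SPLIT FEASIBILITY PROBLEMS WITH AN INTERIOR SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Liu, Zhong and Zhang proved that two alternated inertial projection methods converge to a solution of the split feasibility problem. We extend their theorems to Hilbert spaces and to a larger class of inertial parameters. This class contains an explicit rule under which both methods stop at an exact solution whenever the solution set has an interior point, and converge weakly whenever it is nonempty. We also determine the best dimension-free iteration bounds. Consider normalized problems whose solution set contains a ball of unknown radius $1/\kappa$, and deterministic rules with inertial parameters at least $-1$. A nondecreasing bound $T(\kappa)$ can be attained up to a constant, without losing convergence on some consistent problem, if and only if $\int_1^\infty \kappa\,T(\kappa)^{-1}d\kappa<\infty$. A second rule keeps every other iterate Fejér monotone and terminates in finite dimensions under Slater's condition.

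**Keywords.** Alternated inertia; Split feasibility problem; Finite termination; Iteration complexity; Weak convergence.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the split feasibility problem (SFP) asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1.1}$$

The problem goes back to Censor and Elfving [1], and its standard solver is the CQ algorithm of Byrne [2]. For level sets, Yang [3] replaced $C$ and $Q$ by half-spaces. López et al. [4] removed the need to know $\|A\|$, and Dong and Jiang [5] adapted the projection and contraction method of He [6].

Alternated inertia was introduced by Mu and Peng [7] and applied to the SFP in [8, 9]. Dong, Liu, Zhong and Zhang [10] combined it with the method of [5] and a self-adaptive stepsize. Their algorithm, recalled in Section 3, has two variants, a relaxation parameter $\gamma\in(0,2)$ and inertial parameters $\alpha_k$.

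**Theorem 1.1** ([10, Theorems 3.1 and 3.2]). *Let the SFP be consistent and finite dimensional, and let $\varepsilon>0$. Variant* (I) *converges to a solution if $-1+\varepsilon<\alpha_k<\frac{2-\gamma}{\gamma}-\varepsilon$. Variant* (II) *does so if $-1+\varepsilon<\alpha_k<-\varepsilon$.*

Further alternated inertial methods appear in [11, 12], again with asymptotic conclusions. Under the hypotheses of Theorem 1.1 the algorithm need not stop, even on a planar problem with a Slater point (Example 4.1).

Finite termination has been studied for other feasibility methods. Motzkin and Schoenberg [13] obtained it from reflections. Polyak [14], Crombez [15], Bauschke et al. [16] and Kolobov, Reich and Zalas [17] obtained it by lengthening each step; see [18, 19] for recent work. The closest result is [20]. There, summable overrelaxations give finite convergence under an interior point condition and bounded linear regularity of the operators, and asymptotic convergence when the interior is empty. The finite convergence theorems of [16, 20] are qualitative. If the radius $1/\kappa$ of an interior ball at unit distance is known, then $O(\kappa^2)$ lengthened steps suffice (see [16, Lemma 1]).

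We ask what the inertial parameter can achieve when neither the radius nor the existence of such a ball is known. For both variants we prove the following.

- Weak convergence holds under a condition weaker than those of Theorem 1.1, which allows positive inertia in variant (II) (Theorem 3.1).
- An explicit rule satisfying this condition stops within a dimension-free number of steps whenever there is an interior solution. No linear regularity is needed (Theorem 3.2).
- An integral test describes exactly which dimension-free bounds a deterministic rule with $\alpha_k\ge-1$ can attain while converging on all consistent problems (Theorem 3.3). The order $\kappa^2\log\kappa\,(\log\log\kappa)^2$ is attainable, and $\kappa^2\log\kappa\,\log\log\kappa$ is not.
- In finite dimensions and under Slater's condition, termination is compatible with Fejér monotonicity of every other iterate (Theorem 3.4).

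Theorem 3.2 builds on the lengthened steps of [14, 15, 16]. It uses the distance travelled as a length scale, an idea of Ivgi, Hinder and Carmon [21]. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [22]. A logarithmic loss is known for the last iterate of subgradient methods with predetermined stepsizes [23]. Our lower bound concerns the first feasible iterate and covers adaptive choices.

Section 2 collects the tools, and Section 3 contains the algorithm and the four theorems. Section 4 works out an example, and Section 5 concludes.

## 2. Preliminaries

We write $B(z,r)$ for a closed ball and $\log^+t=\log\max\{1,t\}$. For a nonempty closed convex set $K$, the metric projection is $P_K$, and the normal cone at $p\in K$ is
$$N_K(p)=\{v:\langle v,z-p\rangle\le0\ \text{for all } z\in K\}.$$
The first two lemmas can be found in [24].

**Lemma 2.1.** *The maps $P_K$ and $I-P_K$ are nonexpansive, and $x-P_Kx\in N_K(P_Kx)$.*

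**Lemma 2.2** (Opial). *Let $K\neq\emptyset$. If $\lim_n\|v^n-z\|$ exists for each $z\in K$ and all weak cluster points of $\{v^n\}$ lie in $K$, then $\{v^n\}$ converges weakly to a point of $K$.*

The third is a form of the semismoothness of convex functions [25].

**Lemma 2.3.** *Let $f$ be proper, lower semicontinuous and convex on a finite dimensional space. If $p^k\to\bar x$ and the vectors $\zeta^k\in\partial f(p^k)$ are bounded, then*
$$0\le f(\bar x)-f(p^k)-\langle\zeta^k,\bar x-p^k\rangle=o(\|p^k-\bar x\|).$$

*Proof.* The graph of $\partial f$ is closed, so $\partial f(\bar x)\ne\emptyset$ and $\operatorname{dist}(\zeta^k,\partial f(\bar x))\to0$. For every $\zeta\in\partial f(\bar x)$, the middle expression lies between $0$ and $\langle\zeta-\zeta^k,\bar x-p^k\rangle$. □

From now on,
$$C=\{x:c(x)\le0\},\qquad Q=\{y:q(y)\le0\},$$
where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are continuous and convex, with subdifferentials bounded on bounded sets. In finite dimensions, convexity implies the other two properties.

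At a point $w^k$, take any $\xi^k\in\partial c(w^k)$ and $\eta^k\in\partial q(Aw^k)$, and put
$$c_k(x)=c(w^k)+\langle\xi^k,x-w^k\rangle,\qquad q_k(y)=q(Aw^k)+\langle\eta^k,y-Aw^k\rangle.$$
Since $c_k\le c$ and $q_k\le q$, the sets $C_k=\{c_k\le0\}$ and $Q_k=\{q_k\le0\}$ contain $C$ and $Q$.

## 3. Main Results

Let $X\subseteq H_1$ be closed and convex, for instance $X=H_1$. We assume throughout that the problem is consistent, meaning that the solution set
$$\Omega=\Gamma\cap X$$
is nonempty. The map
$$F_k(x)=(I-P_{C_k})x+A^*(I-P_{Q_k})Ax$$
vanishes on $\Gamma$ and is Lipschitz with constant $L=1+\|A\|^2$.

**Algorithm 1** ([10]).

**Step 0.** Take $\gamma\in(0,2)$, $\mu\in(0,1)$, $\lambda_1>0$ and $w^1=x^1\in H_1$. Set $k=1$.

**Step 1.** Compute $y^k=P_X(w^k-\lambda_kF_k(w^k))$, and stop if $y^k=w^k$. Otherwise set
$$\lambda_{k+1}=\min\left\{\lambda_k,\ \frac{\mu\|w^k-y^k\|}{\|F_k(w^k)-F_k(y^k)\|}\right\},\tag{3.1}$$
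where a quotient with zero denominator is $+\infty$.

**Step 2.** Compute
$$d^k=w^k-y^k-\lambda_k(F_k(w^k)-F_k(y^k)),$$
$$\pi_k=\|(I-P_{C_k})y^k\|^2+\|(I-P_{Q_k})Ay^k\|^2,\qquad \phi_k=\langle w^k-y^k,d^k\rangle+\lambda_k\pi_k.$$
Let $\rho_k=\phi_k/\|d^k\|^2$ if $\phi_k>0$, and $\rho_k=0$ otherwise. With $\sigma_k=\gamma\rho_k\lambda_k$, set
$$\text{(I)}\quad x^{k+1}=w^k-\gamma\rho_kd^k\qquad\text{or}\qquad\text{(II)}\quad x^{k+1}=P_X(w^k-\sigma_kF_k(y^k)).$$

**Step 3.** Set
$$w^{k+1}=\begin{cases}x^{k+1},&k\text{ odd},\\ x^{k+1}+\alpha_{k+1}(x^{k+1}-x^k),&k\text{ even}.\end{cases}$$
Increase $k$ by one and go to Step 1.

**Remark 3.1.** In [10] the quotient $\phi_k/\|d^k\|^2$ is used even if it is negative or undefined. This occurs only finitely often, by Lemma 3.1(ii), whose proof does not involve $\rho_k$. So every well-defined infinite run of the original method is, from some odd index on, a run of Algorithm 1.

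Let $p^k=y^k$ and $\bar\alpha=\frac{2-\gamma}{\gamma}$ in variant (I). Let $p^k=x^{k+1}$ and $\bar\alpha=\frac{2-\gamma}{2}$ in variant (II). Define the computable quantities
$$u^k=w^k-x^{k+1},\qquad h_k=\langle u^k,w^k-p^k\rangle+\sigma_k\big(\langle F_k(y^k),p^k-y^k\rangle+\pi_k\big),\qquad g_k=2h_k-\|u^k\|^2.$$
Lemma 3.2 will show that $g_k\ge0$. Put $t_k=1$ for odd $k$ and $t_k=1+\alpha_{k+1}$ for even $k$. Then
$$w^{k+1}=w^k-t_ku^k.\tag{3.2}$$
Finally, let $s_k=t_k\|u^k\|$ and $E_k=t_k^2\|u^k\|^2-2t_kh_k$. For odd $k$ we have $E_k=-g_k$.

**Assumption 3.1.** We have $\inf_k\alpha_k>-1$, and there are $\Delta_0>0$ and a summable sequence $\varepsilon_k\ge0$ such that
$$E_k\le\frac{\Delta_0^2\,g_{k-1}}{\Delta_0^2+g_{k-1}}+\varepsilon_k\qquad\text{for all even }k.$$

We record one identity. By the formula for the projection onto a half-space,
$$(I-P_{C_k})y^k=\beta_k\xi^k,\qquad (I-P_{Q_k})Ay^k=\beta_k'\eta^k$$
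with $\beta_k,\beta'_k\ge0$. We take $\beta_k=0$ if $y^k\in C_k$; otherwise $c_k(P_{C_k}y^k)=0$. The same convention applies to $\beta_k'$. Hence, for all $z\in H_1$,
$$\langle F_k(y^k),y^k-z\rangle=\pi_k-\beta_kc_k(z)-\beta_k'q_k(Az).\tag{3.3}$$
For $z\in\Omega$ the right side is at least $\pi_k$.

**Lemma 3.1.**

(i) *The sequence $\{\lambda_k\}$ is nonincreasing and $\lambda_k\ge\min\{\lambda_1,\mu/L\}$.*

(ii) *Step 2 is executed with $\phi_k\le0$ at most $J:=1+\log^+(\lambda_1L)/\log(1/\mu)$ times.*

(iii) *The algorithm stops at index $k$ if and only if $w^k\in\Omega$.*

*Proof.* Part (i) follows from (3.1).

If $\phi_k\le0$, then $\lambda_k\|F_k(w^k)-F_k(y^k)\|\ge\|w^k-y^k\|>0$. Thus $\lambda_kL\ge1$ and $\lambda_{k+1}\le\mu\lambda_k$. If this occurs $n$ times, then $\mu^{n-1}\lambda_1L\ge1$, which gives (ii).

If $w^k\in\Omega$, then $F_k(w^k)=0$ and $y^k=w^k$. Conversely, let $y^k=w^k$. Then $w^k\in X$ and $\langle F_k(y^k),y^k-z\rangle\le0$ for $z\in\Omega$, so $\pi_k=0$ by (3.3). Therefore $c(w^k)=c_k(w^k)\le0$ and $q(Aw^k)=q_k(Aw^k)\le0$. □

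**Lemma 3.2.** *Suppose that the algorithm does not stop at index $k$. Then $\rho_k$ is well defined, the vector $\nu^k=u^k-\sigma_kF_k(y^k)$ lies in $N_X(p^k)$, and*
$$S_k(z):=\langle u^k,w^k-z\rangle-h_k=\langle\nu^k,p^k-z\rangle-\sigma_k\beta_kc_k(z)-\sigma_k\beta_k'q_k(Az)\tag{3.4}$$
*is nonnegative on $\Omega$. Moreover,*
$$2h_k\ge(1+\bar\alpha)\|u^k\|^2,\qquad 2h_k\ge\gamma\rho_k\phi_k,\qquad g_k\ge\frac{2\bar\alpha}{1+\bar\alpha}h_k,\tag{3.5}$$
$$\|w^{k+1}-z\|^2=\|w^k-z\|^2+E_k-2t_kS_k(z),\tag{3.6}$$
$$S_k(z)\ge r\|u^k\|\quad\text{whenever }B(z,r)\subseteq\Omega.\tag{3.7}$$
*If $u^k=0$, then $h_k=0$ and $\phi_k\le0$.*

*Proof.* By Lemma 2.1, $m^k:=d^k-\lambda_kF_k(y^k)\in N_X(y^k)$. With (3.3) this gives $\langle d^k,w^k-z\rangle\ge\phi_k$ for $z\in\Omega$. So $\phi_k>0$ implies $d^k\ne0$.

In variant (I), $\nu^k=\gamma\rho_km^k$. In variant (II), $\nu^k\in N_X(x^{k+1})$ by Lemma 2.1. The definition of $h_k$ gives
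$$S_k(z)=\langle\nu^k,p^k-z\rangle+\sigma_k\big(\langle F_k(y^k),y^k-z\rangle-\pi_k\big).$$
Now (3.3) yields (3.4), and each of its three terms is nonnegative on $\Omega$.

Put $v=\rho_kd^k$, so that $\|v\|^2=\rho_k\phi_k$. In variant (I), $h_k=\gamma\|v\|^2=\|u^k\|^2/\gamma$. In variant (II), we have $\langle m^k,x^{k+1}-y^k\rangle\le0$, and hence
$$h_k\ge\|u^k\|^2+\gamma\rho_k\big(\langle d^k,x^{k+1}-y^k\rangle+\lambda_k\pi_k\big)=\|u^k\|^2+\gamma\|v\|^2-\gamma\langle u^k,v\rangle.$$
The last expression is at least $(1-\gamma/4)\|u^k\|^2$, and also at least $\gamma(1-\gamma/4)\|v\|^2$. This proves the first two inequalities of (3.5). The third follows from the first.

Expanding (3.2) gives (3.6). The function $S_k$ is affine with gradient $-u^k$ and is nonnegative on $\Omega$, which gives (3.7). If $u^k=0$, then $h_k=-S_k(z)\le0$ for $z\in\Omega$, and (3.5) gives the last assertion. □

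**Theorem 3.1.** *Under Assumption 3.1, each variant of Algorithm 1 either stops at a point of $\Omega$, or generates sequences $\{x^k\}$ and $\{w^k\}$ that converge weakly to the same point of $\Omega$.*

*Proof.* Suppose that the algorithm does not stop. For odd $k$ and $z\in\Omega$, two applications of (3.6) give
$$\|w^{k+2}-z\|^2\le\|w^k-z\|^2-\frac{g_k^2}{\Delta_0^2+g_k}+\varepsilon_{k+1}.\tag{3.8}$$
Along the odd indices, therefore, $\|w^k-z\|$ converges and $g_k\to0$. By (3.5), also $u^k\to0$ and $\rho_k\phi_k\to0$ along these indices.

Fix $\delta\in(\mu,1)$. Since $\lambda_k/\lambda_{k+1}\to1$, (3.1) gives $\lambda_k\|F_k(w^k)-F_k(y^k)\|\le\delta\|w^k-y^k\|$ for large $k$. For such $k$,
$$\phi_k\ge(1-\delta)\|w^k-y^k\|^2+\lambda_k\pi_k,\qquad\|d^k\|\le2\|w^k-y^k\|,\qquad\rho_k\ge\frac{1-\delta}4.$$
Hence $w^k-y^k\to0$ and $\pi_k\to0$ along the odd indices. From $c_k(P_{C_k}y^k)\le0$ and $q_k(P_{Q_k}Ay^k)\le0$ we get
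$$c(w^k)\le\|\xi^k\|\big(\|w^k-y^k\|+\sqrt{\pi_k}\big),\qquad q(Aw^k)\le\|\eta^k\|\big(\|A\|\|w^k-y^k\|+\sqrt{\pi_k}\big).$$
Both right sides tend to zero along the odd indices, and $y^k\in X$. By weak lower semicontinuity, all weak cluster points of $\{w^{2n+1}\}$ lie in $\Omega$. Lemma 2.2 gives $w^{2n+1}\rightharpoonup\bar x\in\Omega$.

It follows that $x^{2n}=w^{2n}=w^{2n-1}-u^{2n-1}\rightharpoonup\bar x$. Since $\inf_kt_k>0$, also $x^{2n+1}=w^{2n}+(w^{2n+1}-w^{2n})/t_{2n}\rightharpoonup\bar x$. □

**Remark 3.2.** For even $k$, (3.5) gives
$$E_k\le(1+\alpha_{k+1})(\alpha_{k+1}-\bar\alpha)\|x^{k+1}-x^k\|^2.$$
Thus Assumption 3.1 holds whenever $-1+\varepsilon\le\alpha_k\le\bar\alpha$, and Theorem 3.1 contains Theorem 1.1. In particular, variant (II) admits positive inertia up to $(2-\gamma)/2$. This constant is familiar from projected relaxations of cutters [20, Lemma 2.6].

To obtain termination, we use parameters above $\bar\alpha$. Given an even index $k$ and a number $b_k\ge0$, set
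$$\alpha_{k+1}=\frac{h_k+\sqrt{h_k^2+b_k\|u^k\|^2}}{\|u^k\|^2}-1\quad\text{if }u^k\ne0,\tag{3.9}$$
and $\alpha_{k+1}=\bar\alpha$ if $u^k=0$. By (3.5), $\alpha_{k+1}\ge\bar\alpha$. Call an even index *active* if $u^k\neq0$. At an active index,
$$E_k=b_k,\qquad s_k\ge\sqrt{b_k}.\tag{3.10}$$
Step 2 is executed at no more than $J$ other even indices, and $E_k=0$ at each of them.

**Rule A.** Fix $\Delta_0>0$ and numbers $\tau_n>0$ with $\sum_n\tau_n=\infty$ and $\sum_n\tau_n^2\le3/64$. Let $\Delta_k$ be the least number $2^i\Delta_0$, $i=0,1,\dots$, that is at least $\max_{j\le k}\|w^j-w^1\|$. For an active $k$, let $n_k$ be the number of active $j\le k$ with $\Delta_j=\Delta_k$. Use (3.9) with
$$b_k=\Delta_k^2\tau_{n_k}^2.$$

Write $N(t)=\min\{n:\tau_1+\dots+\tau_n>t\}$ and $D=\operatorname{dist}(w^1,\Omega)$. For example, $\tau_n=(10\sqrt n\log(n+1))^{-1}$ is admissible and gives $N(t)=O(t^2\log^2t)$ as $t\to\infty$.

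**Theorem 3.2.** *Run either variant of Algorithm 1 with Rule A.*

(i) *Assumption 3.1 holds, so the algorithm stops in $\Omega$ or converges weakly to a point of $\Omega$.*

(ii) *If $B(z,r)\subseteq\Omega$ with $r>0$, and $\kappa=\max\{\Delta_0,\|w^1-z\|\}/r$, then the algorithm stops in $\Omega$ at an index*
$$k^*\le2\Big(4+\log_2^+\frac D{\Delta_0}\Big)N(2\kappa)+2J+2.\tag{3.11}$$

*Proof.* (i) Group the active indices by the value of $\Delta_j$. This gives
$$\sum_{j\le k}E_j\le\sum_{j\le k,\ j\text{ active}}b_j\le\frac3{64}\Delta_k^2\sum_{i\ge0}4^{-i}=\frac{\Delta_k^2}{16}.$$
Summing (3.6), we obtain for $z\in\Omega$
$$\|w^{k+1}-z\|^2+2\sum_{j\le k}t_jS_j(z)\le\|w^1-z\|^2+\frac{\Delta_k^2}{16}.\tag{3.12}$$
The choice $z=P_\Omega w^1$ yields $\|w^{k+1}-w^1\|\le2D+\Delta_k/4$. If $\Delta_{k+1}>\Delta_k$, then
$$\tfrac12\Delta_{k+1}<\|w^{k+1}-w^1\|\le2D+\tfrac18\Delta_{k+1},$$
so $\Delta_{k+1}\le8D$. As $\Delta_1=\Delta_0$, we have for all $k$
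$$\Delta_k\le\max\{\Delta_0,8D\}.\tag{3.13}$$
Hence Assumption 3.1 holds, with $\varepsilon_k=b_k$ at active indices and $\varepsilon_k=0$ elsewhere.

(ii) Let $R=\|w^1-z\|$, let $k$ be active, and put $n=n_k$. Apply (3.12) with $k-1$ in place of $k$, and use (3.7) and (3.10):
$$2r\Delta_k(\tau_1+\dots+\tau_{n-1})\le R^2-\|w^k-z\|^2+\frac{\Delta_k^2}{16}\le2R\Delta_k+\frac{\Delta_k^2}{16}.$$
Since $D\le R\le\kappa r$ and $\Delta_0\le\kappa r$, (3.13) gives $\Delta_k\le8\kappa r$. Thus $\tau_1+\dots+\tau_{n-1}\le5\kappa/4$, and so $n\le N(2\kappa)$.

By (3.13), $\Delta_k$ takes at most $4+\log_2^+(D/\Delta_0)$ values. Step 2 is therefore executed at no more than $(4+\log_2^+(D/\Delta_0))N(2\kappa)+J$ even indices. This proves (3.11). □

We next show that, with a suitable $\{\tau_n\}$, Rule A matches the order of any bound attained by a convergent rule.

Fix the variant and $\gamma,\mu,\lambda_1$. An *inertial rule* is any deterministic procedure that selects $\alpha_{k+1}\ge-1$, for even $k$, from $A$, $X$, $w^1$ and the data $c(w^j),\xi^j,q(Aw^j),\eta^j$ with $j\le k$. For $\kappa\ge1$, let $\mathcal P(\kappa)$ be the class of problems and starting points, in arbitrary Hilbert spaces, such that
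$$\|A\|\le1\quad\text{and}\quad B(z,1/\kappa)\subseteq\Omega\ \text{ for some }z\text{ with }\|z-w^1\|\le1.$$

**Theorem 3.3.** *For a nondecreasing function $T:[1,\infty)\to[1,\infty)$, the following are equivalent.*

(a) *There are an inertial rule and a constant $C_0$ such that, for every choice of subgradients, Algorithm 1 has both of these properties:*

- *on every consistent problem it stops, or $\{x^k\}$ converges weakly to a solution;*
- *for every $\kappa\ge1$ and every problem in $\mathcal P(\kappa)$, it stops at an index at most $C_0T(\kappa)$.*

(b) $\displaystyle\int_1^\infty\frac{\kappa}{T(\kappa)}\,d\kappa<\infty.$

*If* (b) *holds, then* (a) *holds with an instance of Rule A.*

*Proof.* Since $T$ is monotone, (b) is equivalent to
$$\Sigma:=\sum_{m\ge0}\frac{4^m}{T(2^m)}<\infty.$$

**(b) implies (a).** Put
$$N_m=\lceil400\,\Sigma\,T(2^m)\rceil,\qquad\tau_n^2=\sum_{m:\,N_m\ge n}\frac{4^{m+2}}{N_m^2}.$$
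Then $\tau_n>0$, because $N_m\to\infty$. Moreover,
$$\sum_n\tau_n^2=\sum_m\frac{4^{m+2}}{N_m}\le\frac1{25}<\frac3{64},\qquad\tau_1+\dots+\tau_{N_m}\ge2^{m+2}.$$
So $\{\tau_n\}$ is admissible. If $2^m\le\kappa<2^{m+1}$, then $N(2\kappa)\le N_m\le400\,\Sigma\,T(\kappa)+1$. On $\mathcal P(\kappa)$ we have $D\le1$ and $L\le2$. Theorem 3.2 with $\Delta_0=1$ gives (a).

**(a) implies (b).** Assume (a) and $\Sigma=\infty$. We construct a consistent problem on which $\{x^k\}$ is unbounded.

Take $H_1=X=\ell^2$, $A=0$, $q\equiv-1$ and $\|w^1\|=1/2$. Here $\nu^k=0$, so $u^k=\sigma_k\beta_k\xi^k$ and
$$w^{k+1}\in w^k-[0,\infty)\,\xi^k.\tag{3.14}$$
The function $c$ is built while the algorithm runs.

*Step 1: the oracle.* We maintain a list, initially empty, of linearly independent vectors $a_i$ with $\|a_i\|\le4/3$ and weights $M_i\in(0,1]$. When the list has length $j$, put
$$c^{(j)}(x)=\max_{i\le j}M_i\langle a_i,x\rangle,\qquad K_j=\{x:\langle a_i,x\rangle\le0\text{ for all }i\le j\}.$$
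Call an iterate $w^k$ *free* if it belongs to the current cone $K_j$ when it is produced. In particular, $w^1$ is free.

At a free iterate $w^k$ we first append a vector $a$ with $\langle a,w^k\rangle>0$, as specified in Step 2. Then, at every iterate, we report the value of the current maximum and the gradient $M_ia_i$ of a maximizing term. All reported values are positive. We can therefore give a new vector $a$ a weight $M$ so small that $M\langle a,w^i\rangle$ is below the value reported at $w^i$, for all $i<k$. Earlier reports then remain valid for every later $c^{(j)}$.

So the run up to any moment is the beginning of a run for the current function $c^{(j)}$, whose solution set is $K_j$. Property (a) has two consequences.

- **(F1)** Another free iterate always occurs. Indeed, $K_j$ has an interior point by linear independence. As $K_j$ is a cone, the problem given by $c^{(j)}$ lies in some $\mathcal P(\kappa)$.
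- **(F2)** If $B(z,1/\kappa)\subseteq K_j$ with $\|z\|\le1/2$ and $\kappa\geq1$, then $j\le C_0T(\kappa)$. Indeed, at least $j$ iterations have passed without a stop.

Steps 2–4 prove the following claim.

*Claim.* Let $\bar w\ne0$ be a free iterate and let $G>0$. Vectors can be appended so that the iterate after $\bar w$ has norm at least $\|\bar w\|/2$, and some later free iterate has norm greater than $G$.

*Step 2: one round of the construction.* Let $a_1,\dots,a_{j_0}$ be the list when $\bar w$ is produced. Take $z^\circ$ in its span with $\langle a_i,z^\circ\rangle=-1$ for all $i\le j_0$. Choose an integer $m_0\ge1$ such that
$$\|z^\circ\|\le2^{m_0},\qquad2^{-m_0}G\le\|\bar w\|/4.$$
Choose an orthonormal system $\{e_j\}_{j>j_0}\cup\{f_m\}_{m\ge m_0}$ orthogonal to $\bar w,a_1,\dots,a_{j_0}$. Let $V$ be the closed span of the $e_j$, and let $\Pi=I-P_V$.

The round ends at the first free iterate $w$ with $\|P_Vw\|>G$. Until then it passes through stages $m=m_0,m_0+1,\dots$. Stage $m$ begins at a free iterate $\tilde w_m$, where $\tilde w_{m_0}=\bar w$. Put $v_m=\Pi\tilde w_m/\|\Pi\tilde w_m\|$.

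Step 3 shows by induction that $v_m\in\operatorname{span}\{\bar w,f_{m_0},\dots,f_{m-1}\}$, and that each free iterate $w$ reached in stage $m$ before the round ends satisfies
$$\Pi w=\varrho(\cos\psi\,v_m+\sin\psi\,f_m),\qquad\varrho\ge\|\bar w\|/2,\quad0\le\psi<\pi/2.\tag{3.15}$$
If $\psi\ge\pi/8$, stage $m+1$ begins at $w$, and we treat $w$ as a free iterate of that stage. If $\psi<\pi/8$, we append
$$a_j=e_j+2^{-m}(\sin\theta_j\,v_m-\cos\theta_j\,f_m),\qquad\theta_j=\psi+2^{-j-2}\in(0,\pi/6),\tag{3.16}$$
where $j$ is the next index of the list.

This vector meets the requirements of Step 1. We have $\|a_j\|^2\le5/4$. The vector $e_j$ is orthogonal to $w$ and to all earlier $a_i$. Hence the list stays independent, and $\langle a_j,w\rangle=2^{-m}\varrho\sin(\theta_j-\psi)>0$.

During the round, each coordinate $\langle w^k,e_j\rangle$ starts at zero and is nonincreasing, by (3.14). Thus $\|P_Vw^k\|$ is nondecreasing.

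*Step 3: earlier inequalities remain satisfied.* Assume inductively that $w$ satisfies (3.15) and equals $\tilde w_m$ minus a nonnegative combination of vectors of stage $m$. Append $a_j$ at $w$, and consider $w'=w-\ell a_j$ with $\ell\ge0$.

The vector $a_j$ is orthogonal to $\cos\theta_j\,v_m+\sin\theta_j\,f_m$. Therefore $\|\Pi w'\|\ge\|\Pi w\|\cos2^{-j-2}$. Each such factor occurs once, and $\prod_{j\ge1}\cos2^{-j-2}>1/2$. Hence
$$\|\Pi w'\|\ge\|\bar w\|/2.$$
For $w=\bar w$ this proves the first assertion of the claim.

Now let $\ell\le G$. The $f_m$-coordinate of $w'$ is nonnegative. Its $v_m$-coordinate is at most that of $w$, and at least
$$\tfrac12\|\bar w\|\cos(\pi/8)-2^{-m}G>0.$$
So $w'$ has the form (3.15). We check that $\langle a_i,w'\rangle\le0$ for all $i<j$.

If $a_i$ belongs to stage $m$, then $\langle a_i,a_j\rangle=4^{-m}\cos(\theta_i-\theta_j)\ge0$. Thus $\langle a_i,w'\rangle\le\langle a_i,w\rangle\le0$.

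Suppose instead that $a_i$ was appended before stage $m$. The bounds on the $v_m$-coordinate give
$$w'=(1-t)\tilde w_m+tP_V\tilde w_m+v,\qquad t\in[0,1],$$
where $v$ is a combination of $f_m$ and the vectors $e_l$ of stage $m$. We have $\langle a_i,v\rangle=0$, and $\langle a_i,\tilde w_m\rangle\le0$ because $\tilde w_m$ was free. Finally, $\langle a_i,P_V\tilde w_m\rangle$ equals $0$ if $i\le j_0$, and equals $\langle e_i,\tilde w_m\rangle\le0$ otherwise. So again $\langle a_i,w'\rangle\le0$.

The oracle therefore keeps reporting $M_ja_j$, and the iterates stay on the ray $\{w-\ell a_j:\ell\ge0\}$, until one of two events occurs.

- A free iterate $w-\ell_ja_j$ with $\ell_j\le G$ appears. Then the induction continues, unless this iterate ends the round.
- An iterate with $\ell>G$ appears. Then $\|P_Vw^k\|>G$, and by (F1) the round ends at the first free iterate from then on.

*Step 4: the round ends.* Put $Z_{m_0-1}=z^\circ$ and $Z_m=Z_{m-1}+2^mf_m$. Then $\|Z_m\|\le2^{m+1}$. For $i\le j_0$ we have $\langle a_i,Z_m\rangle=-1$. If $a_i$ belongs to a stage $l\le m$, then
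$$\langle a_i,Z_m\rangle=2^{-l}\sin\theta_i\,\langle v_l,Z_{l-1}\rangle-\cos\theta_i\le\sin\theta_i-\cos\theta_i<-\tfrac13.$$
Throughout stage $m$, the current cone thus contains $B(Z_m,1/4)$. It also contains the scaled ball $B(2^{-m-2}Z_m,2^{-m-4})$, whose centre has norm at most $1/2$. By (F2), stage $m$ appends at most $C_0T(2^{m+4})$ vectors.

Suppose that the round never ends. Then every stage is completed, by (F1). During stage $m$ the $f_m$-coordinate grows from $0$ to at least $\frac12\|\bar w\|\sin(\pi/8)>\|\bar w\|/6$. By (3.16) and the Cauchy–Schwarz inequality,
$$\sum_{j\text{ in stage }m}\ell_j\ge\frac{2^m\|\bar w\|}6,\qquad\sum_{j\text{ in stage }m}\ell_j^2\ge\frac{4^m\|\bar w\|^2}{36\,C_0T(2^{m+4})}.$$
The $e_j$-coordinate of every later free iterate is $-\ell_j$. Consequently,
$$G^2\ge\sum_{j>j_0}\ell_j^2\ge\frac{\|\bar w\|^2}{36\,C_0}\sum_{m\ge m_0}\frac{4^m}{T(2^{m+4})}=\infty.$$
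This contradiction proves the claim.

*Step 5: the final problem.* Starting from $w^1$, perform successive rounds with $G=1,2,\dots$, each beginning where the previous one ended. Define
$$c(x)=\sup_jM_j\langle a_j,x\rangle.$$
This function is convex and Lipschitz, and $c(0)=0$, so the problem is consistent. By the choice of the weights, all reports are true values and subgradients of $c$. We have therefore constructed an infinite run on this problem.

By the claim, for every $G$ there are two consecutive iterates $w^k,w^{k+1}$ of norm greater than $G/2$. The one with even index is a term of $\{x^k\}$. Hence $\{x^k\}$ is unbounded and cannot converge weakly. This contradicts (a). □

**Remark 3.3.** The proof of necessity uses only determinism, the stopping test and (3.14). It therefore covers every deterministic subgradient method for one convex inequality with nonnegative stepsizes, however they depend on past values and subgradients. This includes the unconstrained overrelaxed subgradient projections of [14, 16, 20]. It does not cover a fixed finite dimension, randomized rules, or methods that restart or move in other directions.

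Rule A does not guarantee Fejér monotonicity, which is a main reason for alternating the inertia. The next rule does. It returns almost all of the guaranteed decrease of the preceding step, so that a pair of steps behaves like a reflection in [13].

**Rule B.** Fix $\Delta_0>0$ and use (3.9) with
$$b_k=\frac{\Delta_0^2\,g_{k-1}}{\Delta_0^2+g_{k-1}}.$$

**Theorem 3.4.** *Run either variant of Algorithm 1 with Rule B.*

(i) *The conclusion of Theorem 3.1 holds, and $\|w^{k+2}-z\|\le\|w^k-z\|$ for odd $k$ and all $z\in\Omega$.*

(ii) *If $\dim H_1<\infty$ and some $\hat z\in\operatorname{int}X$ satisfies $c(\hat z)<0$ and $q(A\hat z)<0$, then the algorithm stops in $\Omega$ after finitely many steps.*

*Proof.* Assumption 3.1 holds with $\varepsilon_k=0$, so (i) follows from Theorem 3.1 and (3.8).

For (ii), suppose that the run is infinite. Then $w^k\to\bar x\in\Omega$, and $\delta_k:=\|w^k-\bar x\|>0$ by Lemma 3.1(iii). Since $F_k(\bar x)=0$, we have $\|y^k-\bar x\|\le(1+\lambda_1L)\delta_k$. Also,
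$$\|x^{k+1}-\bar x\|^2=\delta_k^2-g_k-2S_k(\bar x)\le\delta_k^2.$$
Hence $\|p^k-\bar x\|=O(\delta_k)$ in both variants.

Choose $r>0$ with $B(\hat z,r)\subseteq\Omega$, $c(\hat z)\le-r$ and $q(A\hat z)\le-r$. By (3.4),
$$r\big(\|\nu^k\|+\sigma_k\beta_k+\sigma_k\beta_k'\big)\le S_k(\hat z)\le\|u^k\|\|w^k-\hat z\|=O(\|u^k\|).\tag{3.17}$$
We estimate the three terms of $S_k(\bar x)$ in (3.4).

- Apply Lemma 2.3 to the indicator function of $X$ and the vectors $\nu^k/\|\nu^k\|$ (or $0$ if $\nu^k=0$). This gives $\langle\nu^k,p^k-\bar x\rangle=o(\|\nu^k\|\delta_k)$.
- If $c(\bar x)=0$, Lemma 2.3 gives $-c_k(\bar x)=o(\delta_k)$. If $c(\bar x)<0$, then $y^k\in C\subseteq C_k$ and $\beta_k=0$ for large $k$.
- The same argument applies to $q\circ A$, with the subgradients $A^*\eta^k$.

Together with (3.17), these show that $S_k(\bar x)=o(\|u^k\|\delta_k)$.

Let $k$ be odd and large. Then $k+1$ is active, $\delta_{k+1}\le\delta_k$, and $g_k\le2h_k\le2s_k\delta_k$. Since $g_k\to0$, (3.6) and (3.10) give
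$$\delta_k(\delta_k-\delta_{k+2})\le\delta_k^2-\delta_{k+2}^2=\frac{g_k^2}{\Delta_0^2+g_k}+2S_k(\bar x)+2t_{k+1}S_{k+1}(\bar x)=o\big(\delta_k(s_k+s_{k+1})\big).$$
On the other hand, $E_j+E_{j+1}\le0$ for odd $j$. So (3.6) and (3.7) yield
$$2r\sum_{j\ge k}s_j\le\|w^k-\hat z\|^2-\|\bar x-\hat z\|^2=O(\delta_k).$$
Combining the two estimates, we find
$$\delta_k=\sum_{j\ge k,\ j\text{ odd}}(\delta_j-\delta_{j+2})=o\Big(\sum_{j\ge k}s_j\Big)=o(\delta_k).$$
This is impossible, since $\delta_k>0$. □

## 4. An Example

We compare the old and new parameters by an exact calculation. No numerical experiments are reported.

**Example 4.1.** Let $H_1=X=\mathbb R^2$, $A=0$, $q\equiv-1$, $\lambda_1<1$ and $w^1=(1,0)$. For $0<\omega\le1/4$, let
$$c(x)=\omega x_1+|x_2|,$$
and use the subgradients $(\omega,\pm1)$.

If $c(w^k)>0$, then $F_k(y^k)=(1-\lambda_k)F_k(w^k)$ and $\rho_kd^k=F_k(w^k)$. Both variants then give
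$$u^k=\frac{\gamma\,c(w^k)}{1+\omega^2}\,\xi^k.$$
Under either hypothesis of Theorem 1.1, $\gamma t_k\le\max\{\gamma,2-\gamma\varepsilon\}<2$. Take $\omega$ so small that this bound is at most $2/(1+\omega)^2$.

Suppose that $x=w^k$ satisfies $x_1>0$ and $|x_2|\le x_1$. Write $x^+=w^{k+1}$ and $s=\gamma t_kc(x)/(1+\omega^2)$. Then
$$x_1^+=x_1-\omega s,\qquad|x_2^+|=\big||x_2|-s\big|.$$
Since $2c(x)\le(1+\omega)(x_1+|x_2|)$, we have $(1+\omega)s\le x_1+|x_2|$. This gives $s-|x_2|\le x_1^+$ and $x_1^+\ge x_1/2>0$. Also $|x_2|-s\le x_1^+$, so $|x_2^+|\le x_1^+$. By induction, $c(w^k)>0$ for every $k$. Thus no choice of $\alpha_k$ in the ranges of Theorem 1.1, with this $\varepsilon$, makes the algorithm stop.

However, $c(-1,0)<0$ and $B((-1,0),\omega/2)\subseteq\Omega$. Rule B therefore terminates. Rule A, with $\Delta_0=1$ and $\tau_n=(10\sqrt n\log(n+1))^{-1}$, terminates after $O(\omega^{-2}\log^2(1/\omega))$ steps.

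## 5. Conclusion

A suitable inertial parameter makes both methods of [10] terminate whenever the solution set has an interior point, while preserving weak convergence on every consistent problem. Among deterministic rules with $\alpha_k\ge-1$ that preserve this convergence, the attainable dimension-free bounds on normalized problems are exactly those with $\int_1^\infty\kappa\,T(\kappa)^{-1}d\kappa<\infty$. Rule A attains all of them. We have not determined whether the factor $\log^+_2(D/\Delta_0)$ in (3.11) is necessary, or whether randomized rules can do better.

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441–453.

[3] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004), 1261–1266.

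[4] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), 085004.

[5] Q.L. Dong, D. Jiang, A new iterative method for the split feasibility problem, Carpathian J. Math. 34 (2018), 313–320.

[6] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69–76.

[7] Z. Mu, Y. Peng, A note on the inertial proximal point method, Stat. Optim. Inf. Comput. 3 (2015), 241–248.

[8] Y. Shehu, A. Gibali, New inertial relaxed method for solving split feasibilities, Optim. Lett. 15 (2021), 2109–2126.

[9] Y. Shehu, Q.L. Dong, L. Liu, Global and linear convergence of alternated inertial methods for split feasibility problems, RACSAM 115 (2021), 53.

[10] Q.L. Dong, L. Liu, L. Zhong, D. Zhang, A new iterative method with alternated inertia for the split feasibility problem, J. Nonlinear Var. Anal. 5 (2021), 939–950.

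[11] Q.L. Dong, L. Liu, Y. Yao, Self-adaptive projection and contraction methods with alternated inertial terms for solving the split feasibility problem, J. Nonlinear Convex Anal. 23 (2022), 591–605.

[12] B. Tan, X. Qin, X. Wang, Alternated inertial algorithms for split feasibility problems, Numer. Algorithms 95 (2024), 773–812.

[13] T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954), 393–404.

[14] B.T. Polyak, Random algorithms for solving convex inequalities, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 409–422.

[15] G. Crombez, Finding common fixed points of a class of paracontractions, Acta Math. Hungar. 103 (2004), 233–241.

[16] H.H. Bauschke, C. Wang, X. Wang, J. Xu, On the finite convergence of a projected cutter method, J. Optim. Theory Appl. 165 (2015), 901–916; numbering as in arXiv:1405.2877.

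[17] V.I. Kolobov, S. Reich, R. Zalas, Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems, Math. Program. 194 (2022), 1163–1183.

[18] H.H. Bauschke, T.T. Tung, Finite convergence of a generalized perceptron algorithm, arXiv:2604.22265 (2026).

[19] V. Guigues, R. Behling, A. Henarejos, Relaxed centralized circumcentered-reflection methods for convex feasibility: convergence and finite termination, arXiv:2610.13713 (2026).

[20] V.I. Kolobov, S. Reich, R. Zalas, Finitely convergent iterative methods with overrelaxations revisited, arXiv:2102.00471 (2021).

[21] M. Ivgi, O. Hinder, Y. Carmon, DoG is SGD's best friend: a parameter-free dynamic step size schedule, Proc. 40th International Conference on Machine Learning, 2023.

[22] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[23] G. Kornowski, O. Shamir, Gradient descent's last iterate is often (slightly) suboptimal, preprint, 2026.

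[24] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Second Edition, Springer, 2017.

[25] R. Mifflin, Semismooth and semiconvex functions in constrained optimization, SIAM J. Control Optim. 15 (1977), 959–972.
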